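# Worst-Case Gain Tolerance of Leaderless Consensus in Pyramid Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the consensus results of Chen, Li, Goudarzi and Xiang for pyramid hierarchies extend from identical integrators to integrators with slightly different gains. We bound the tolerable relative gain error in the worst case over hierarchies with $N$ physical nodes, $M\ge2$ layers, and arbitrary physical, edge and collecting weights. Without interlayer delay, its exact order is $(N\min\{M,N\})^{-1/2}$. With equal physical weights and unrestricted depth, the exact order is $N^{-1/2}$, and unit edge weights attain it. Interlayer delays are considered next. For each fixed $M\ge3$, the worst-case tolerance decays polynomially in $N$ if the delays use at most the fraction $1/\pi$ of their known permissible range. For any larger fraction below one it decays exponentially, at a rate that we determine. Finally, the results are applied to power sharing with inaccurate capacity data.

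## 1 Introduction

Large cyber-physical systems are often coordinated through several levels of aggregation. In a power network, generators report to local dispatch organizations, which report to regional ones, and corrections travel back down. The devices at the bottom never match their models exactly, so a coordination scheme must tolerate small differences between them.

Chen et al. (2020) modeled such systems as pyramids. Each superior node collects a weighted average from its subordinate group and broadcasts one correction to it. For identical integrators, they proved consensus for every choice of collecting weights and found the exact permissible range of the interlayer delays. Their spectral argument uses the fact that a broadcast moves all members of a group equally. If the gains differ, a broadcast creates disagreement inside the group, which is then collected and sent upward. This feedback loop is absent from the nominal analysis.

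Related questions have been studied in other models. Smith et al. (2005) introduced hierarchical cyclic pursuit, and Mukherjee and Ghose (2016) allowed heterogeneous gains in it. Zino et al. (2026) analyzed convergence rates in diffusively coupled hierarchies. For a given flat network, Zelazo and Bürger (2014) obtained margins for uncertain edge weights, and Bhusal and Subbarao (2020) computed gain, phase and delay margins. The closest work in spirit is that of Tegling et al. (2023), who showed that consensus of order two or higher can lose stability as the network grows. These results do not cover the pyramid. Delay-free first-order Laplacian consensus survives all positive gains, because scaling the rows of a Laplacian gives another Laplacian. The coupling matrix of a pyramid need not be a Laplacian.

This paper measures the gain error that the pyramid can absorb. It makes three contributions:

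1) Determining the worst-case tolerance without delay, up to absolute constants, for all $N,M\ge2$ and arbitrary weights. The main tool is a dimension-free inequality for Laplacian resolvents.

2) Determining its order in $N$ for equal physical weights and unrestricted depth, with an example whose edge weights are all one.

3) Showing that, for arbitrary weights, permissible delays can make the tolerance exponentially small, and locating the delay at which this begins for fixed depth $M\ge3$.

Section 2 formulates the problem and Section 3 recalls the protocols. Sections 4 and 5 treat the cases without and with delay. Section 6 concerns power sharing, and Section 7 concludes. The proofs are in Appendix A.

## 2 Mathematical formulation

### 2.1 Background in Laplacian matrices

Let $L$ be the Laplacian of a connected undirected graph with positive edge weights $w_{jk}$, and let $K=\mathrm{diag}(a_j)$ with $a_j>0$. We call $A=K^{-1}L$ a *group matrix*. It satisfies $A\mathbf 1=0$, and $K^{1/2}AK^{-1/2}$ is symmetric and positive semidefinite. The imaginary unit is $\mathrm i$, and $\|\cdot\|_\infty$ denotes the maximum norm and its induced matrix norm.

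### 2.2 Hierarchical structure

A hierarchy has $M\ge2$ layers, the first of which consists of $N\ge2$ physical nodes. Each layer is partitioned into groups, and groups of one node are allowed. For $l<M$, the groups of layer $l$ correspond bijectively to the nodes of layer $l+1$, their superiors. Layer $M$ is a single group, to which we assign a fictitious superior.

Write $G_p$ for the group whose superior is $p$, and $y_{p:}$ for the vector $(y_v)_{v\in G_p}$. Each physical node has a positive physical weight. For any node $v$, let $n_v$ and $a_v$ be the number and total weight of the physical nodes at or below $v$.

Each $G_p$ carries a connected undirected graph, which together with the weights $a_v$ defines a group matrix $A_p$. It also carries a *collecting vector* $C_p$, a non-negative row vector with sum one. Chen et al. (2020) write their protocols with unit edge weights. We allow positive edge weights and state which examples use this freedom.

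### 2.3 Dynamical models

The physical nodes obey
$$\dot x_j=\kappa_ju_j,\qquad j=1,\dots,N, \tag{1}$$
with constant gains $\kappa_j>0$. The nominal model has $\kappa_j=1$. All links between layers $l$ and $l+1$ have the same delay $\tau_l$. The round trip to layer $l$ therefore takes $T_l=2(\tau_1+\dots+\tau_{l-1})$, with $T_1=0$.

Let $\lambda^{(l)}_{\max}$ be the largest eigenvalue of the group matrices in layer $l$. The *delay level* of the hierarchy is $\max_lT_l\lambda^{(l)}_{\max}$.

### 2.4 Statement of the problem

Consensus means that every solution converges to a multiple of $\mathbf 1$ under the protocols of Section 3. Theorem 6 of Chen et al. (2020) says that the nominal model reaches consensus exactly when its delay level is below $\pi/2$.

The *tolerance* of such a hierarchy is the supremum of all $\epsilon\in[0,1)$ for which consensus holds whenever $\max_j|\kappa_j-1|\le\epsilon$. For $0\le\theta<\pi/2$, let $\varepsilon_\theta(N,M)$ be the infimum of the tolerance over all hierarchies with $N$ physical nodes, $M$ layers and delay level at most $\theta$. This number is the limit of any extension of the nominal theorem to unequal gains that keeps its other hypotheses. Our goal is to estimate it.

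## 3 Protocols

For a group $G_p$ in layer $l$, the collecting, broadcasting and control protocols of Chen et al. (2020) read
$$x_p(t)=C_px_{p:}(t-\tau_l),\qquad u_{p:}(t)=-A_px_{p:}(t)+u_p(t-\tau_l)\mathbf 1. \tag{2}$$
In the top layer there is no collection, and the last term is absent. Eliminating the cyber nodes gives
$$\dot x(t)=-D\sum_{l=1}^ML^{(l)}x(t-T_l),\qquad D=\mathrm{diag}(\kappa_j). \tag{3}$$
The matrix $L^{(l)}$ collects up to layer $l$, applies the group matrices there, and copies the result down. Put
$$L(s)=\sum_le^{-sT_l}L^{(l)},\qquad F(s)=L(s)\,(sI+L(s))^{-1}.$$
The first lemma is the usual small-gain argument.

**Lemma 1.** *Let the delay level be below $\pi/2$. Suppose that $\|F(\mathrm i\omega)\|\le g$ for all $\omega>0$, where $g\ge1$ and the norm is induced by the maximum norm or a diagonally weighted Euclidean norm. Then the tolerance is at least $1/g$.*

The second lemma computes $F$ group by group. For $G_p$ in layer $l$, define
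$$s_l=se^{sT_l},\qquad S_p=s_l(s_lI+A_p)^{-1}.$$

**Lemma 2.** *Let the delay level be below $\pi/2$, let $s=\mathrm i\omega$ with $\omega>0$, and let $d\in\mathbb C^N$. Set $e_j=d_j$ at the physical nodes and $e_p=C_pS_pe_{p:}$ above them. If $j=v_1,v_2,\dots,v_{M+1}$ are a physical node and its successive superiors, then*
$$(F(s)d)_j=\sum_{l=1}^Mt_l,\qquad t_l=\big[(I-S_{v_{l+1}})\,e_{v_{l+1}:}\big]_{v_l}. \tag{4}$$

## 4 Hierarchy model with no interlayer delay

We begin with a lemma about a single group.

**Lemma 3.** *Let $A$ be a group matrix, $\omega>0$ and $S=\mathrm i\omega(\mathrm i\omega I+A)^{-1}$. For every node $v$:*

*(i) $\sum_j|S_{vj}|^2\le1$;*

*(ii) $|S_{jv}|\le|S_{vv}|$ for all $j$;*

*(iii) $|S_{vv}|^2+|1-S_{vv}|^2\le1$.*

**Remark 1.** Parts (ii) and (iii) are standard, and the substance is (i). The spectral theorem gives $\sum_j|S_{vj}|^2a_v/a_j\le1$, which says little when $v$ is much lighter than the other nodes. Part (i) involves neither the weights nor the group size, so it can be iterated through the layers without loss.

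**Theorem 1.** *For all $N,M\ge2$,*
$$\frac{\sqrt2-1}{\sqrt{N\min\{M,N\}}}\ \le\ \varepsilon_0(N,M)\ \le\ \frac{30}{\sqrt{N\min\{M,N\}}}.$$

Thus two layers can already be destabilized by errors of order $N^{-1/2}$, and deep hierarchies by errors of order $N^{-1}$. The examples use widely spread physical and edge weights. The next theorem shows that the extra loss due to depth needs unequal physical weights, while the factor $N^{-1/2}$ does not.

**Theorem 2.** *Assume that there is no interlayer delay. Every hierarchy with equal physical weights has tolerance at least $1/\sqrt{20N}$. Conversely, there is an absolute constant $C$ such that, for every $N\ge2$, some hierarchy with $N$ physical nodes, at most $N$ layers, and all physical and edge weights equal to one has tolerance at most $C/\sqrt N$.*

## 5 The influence of interlayer delay

For $0\le\theta<\pi/2$, let
$$\Delta_\theta(\omega)=|1+\mathrm i\omega e^{\mathrm i\omega\theta}|=\sqrt{1+\omega^2-2\omega\sin\omega\theta},$$
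$$\Gamma_S=\sup_{\omega>0}\frac{\omega}{\Delta_\theta(\omega)},\qquad \Gamma_T=\sup_{\omega>0}\frac1{\Delta_\theta(\omega)}.$$
These are the sensitivity and complementary sensitivity peaks of a delayed integrator loop. Both are finite and at least one. Taking $\omega=\pi/(2\theta)$ shows that $\Gamma_S>1$ whenever $\theta>0$. Moreover, $\Gamma_T>1$ exactly when $\omega<2\sin\omega\theta$ for some $\omega>0$, that is, when $\theta>1/2$.

**Theorem 3.** *For each $\theta\in(0,\pi/2)$ there is a constant $C_\theta$ with the following properties.*

*(a) If $\theta\le1/2$ and $N\ge M+2$, then*
$$\frac{\Gamma_S^{-M}}{2MN}\le\varepsilon_\theta(N,M)\le C_\theta\,\Gamma_S^{-M}.$$

*(b) If $\theta>1/2$ and $M\ge3$, then*
$$\frac{\Gamma_T^{-N}}{2M(N\Gamma_S)^M}\le\varepsilon_\theta(N,M)\le C_\theta\,\Gamma_T^{-N}.$$

Since $\varepsilon_\theta\le\varepsilon_0$, Theorems 1 and 3 give a threshold at the fraction $1/\pi$ of the permissible range.

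**Corollary 1.** *Fix $M\ge3$ and $\theta\in(0,\pi/2)$, and let $N\to\infty$. If $\theta\le1/2$, then $\varepsilon_\theta(N,M)$ lies between constant multiples of $N^{-1}$ and $N^{-1/2}$. If $\theta>1/2$, then $\varepsilon_\theta(N,M)^{1/N}\to1/\Gamma_T<1$.*

**Remark 2.** The value $1/2$ is the classical string stability threshold for car following (Chandler et al., 1958). Amplification by repeated transfer-function peaks is also familiar from vehicle strings (Seiler et al., 2004). In a string, the amplified disturbance leaves at the far end and the system remains stable. In a pyramid, broadcasts and gain errors return it to its source.

The collecting weights do not affect the nominal spectrum, but they are responsible for these losses. A standard symmetry argument gives a safe choice.

**Proposition 1.** *If $(C_p)_v=a_v/a_p$ in every group and the delay level is at most $\theta<\pi/2$, then the tolerance is at least $1/\Gamma_T$. In particular, it equals one when $\theta\le1/2$.*

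## 6 Application to power sharing

Let generator $j$ have output $P_j$, true capacity $\bar P_j$ and registered capacity $a_j$. It reports its utilization $x_j=P_j/\bar P_j$ and follows the command $\dot P_j=a_ju_j$. This is (1) with $\kappa_j=a_j/\bar P_j$, so the tolerance is the accuracy required of the capacity data. The protocols give $\sum_ja_ju_j=0$ for all gains. The total output therefore stays constant even when consensus fails.

The following example keeps all physical and edge weights equal to one. In the *chain* on $N$ physical nodes, $v_1$ is node 1. For $l=1,\dots,N-1$, layer $l$ has one group with more than one node. It consists of $v_l$ and a node that represents physical node $l+1$ alone. For $l<N-1$, its superior $v_{l+1}$ collects only the state of the latter node.

Take $\tau_1=\pi/7$, the value in Case 1 of Chen et al. (2020), and let the other delays be zero. Since $\lambda^{(l)}_{\max}=1+1/l$, the delay level is $3\pi/7<\pi/2$ for all $N\ge3$. The nominal chain thus reaches consensus at every size.

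**Proposition 2.** *For all large $N$, changes of size $O((2/3)^N)$ in $\kappa_1$ and $\kappa_2$ alone give this chain an undamped oscillation.*

## 7 Conclusions

Without delay and with arbitrary weights, the consensus theorem for pyramid hierarchies extends to gain errors of order $(N\min\{M,N\})^{-1/2}$ and no further. With delay, nominal stability holds up to level $\pi/2$. At fixed depth $M\ge3$, however, the worst-case tolerance is polynomial in $N$ only up to level $1/2$. The exact power of $N$ for $0<\theta\le1/2$ is not determined here. Collecting in proportion to the physical weights removes the dependence on $N$ and $M$.

## Appendix A. Proofs of lemmas and theorems

For $v$ in layer $l$, substitute $x_v=X_ve^{s(t-T_l/2)}$ and $u_v=U_ve^{s(t+T_l/2)}$ into (2). This gives
$$X_p=C_pX_{p:},\qquad U_{p:}=U_p\mathbf 1-e^{-sT_l}A_pX_{p:}, \tag{A.1}$$
with $U_p=0$ at the fictitious node. On the physical layer, $U=-L(s)X$.

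***Proof of Lemma 1.*** Let $V_l$ be the space of physical vectors that are constant below each node of layer $l$, with $V_{M+1}=\mathrm{span}\,\mathbf 1$. The matrix $L^{(l)}$ has range in $V_l$ and annihilates $V_{l+1}$. Hence $L(s)$ is block triangular and, as in Chen et al. (2020),
$$\det(sI+L(s))=s\prod_l\prod_\lambda(s+\lambda e^{-sT_l}),$$
where $\lambda$ runs over the non-zero eigenvalues of the group matrices in layer $l$. Since $\lambda T_l<\pi/2$, their Theorem 4 shows that the only zero in $\operatorname{Re}s\ge0$ is a simple zero at the origin.

Consequently $F(s)=I-s(sI+L(s))^{-1}$ is analytic on this closed half-plane, and it tends to zero at infinity there. By conjugate symmetry and the maximum principle, $\|F(s)\|\le g$ throughout. Now
$$\det(sI+DL(s))=\det\big(I+(D-I)F(s)\big)\,\det(sI+L(s)).$$
If $\max_j|\kappa_j-1|<1/g$, the first factor has no zero in the half-plane. The only characteristic root of (3) there is then a simple root at zero, corresponding to the constant solutions $\alpha\mathbf 1$. By the spectral decomposition for retarded equations (Hale and Verduyn Lunel, 1993, Chapter 7), every solution converges to one of these. ∎

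***Proof of Lemma 2.*** Take $X=(sI+L(s))^{-1}d$ on the physical layer, so that $U=-F(s)d$ and $sX=U+d$. If $sX_{p:}=U_{p:}+e_{p:}$, then (A.1) and $S_p\mathbf 1=\mathbf 1$ give
$$sX_{p:}=U_p\mathbf 1+S_pe_{p:}.$$
Multiplying by $C_p$ gives $sX_p=U_p+e_p$, so these relations hold in all layers by induction. They imply $U_{p:}=U_p\mathbf 1-(I-S_p)e_{p:}$. Summing along the superiors of $j$ gives (4). ∎

***Proof of Lemma 3.*** (i) It suffices to show that $y=Sf$ satisfies $\max_j|y_j|\le\|f\|_2$ for every complex vector $f$. We use a rotated version of the truncation test in Stampacchia's maximum principle. The equation for $y$ is
$$(Ly)_j=\mathrm i\omega a_j(f_j-y_j).$$

Suppose that $R=\max_j|y_j|>\|f\|_2$. The intervals $[\,|y_j|^2-|f_j|^2,\ |y_j|^2\,]$ have total length less than $R^2$. Choose $\rho\in(0,R)$ such that $\rho^2$ lies in none of them, and put
$$b_j=\sqrt{\max\{|y_j|^2-\rho^2,0\}},\qquad \nu_j=\frac{y_j}{\rho-\mathrm ib_j},\qquad \phi_j=b_j\nu_j.$$
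Then $|\nu_j|\le1$ and $y_j=\rho\nu_j-\mathrm i\phi_j$. At least one $b_j$ is positive. Whenever $b_j>0$, we have $|\nu_j|=1$ and, by the choice of $\rho$, $b_j>|f_j|$. Since $\bar\phi_jy_j=b_j(\rho-\mathrm ib_j)$, it follows that
$$\operatorname{Re}\,\phi^*Ly\le\omega\sum_ja_jb_j(|f_j|-b_j)<0.$$
On the other hand, summing over edges gives
$$\begin{aligned}\operatorname{Re}\,\phi^*Ly&=\sum_{\{j,k\}}w_{jk}\operatorname{Re}\big[\overline{(\phi_j-\phi_k)}(y_j-y_k)\big]\\&=\rho\sum_{\{j,k\}}w_{jk}(b_j+b_k)\big(1-\operatorname{Re}\bar\nu_j\nu_k\big)\ge0.\end{aligned}$$
This contradiction proves (i).

(ii) Let $y$ be column $v$ of $S$. For $j\ne v$,
$$(\mathrm i\omega+A_{jj})y_j=\sum_{k\ne j}|A_{jk}|y_k.$$
Since $|\mathrm i\omega+A_{jj}|>A_{jj}=\sum_{k\ne j}|A_{jk}|$, the largest modulus cannot occur at $j$.

(iii) By the spectral theorem, $S_{vv}$ is a convex combination of the numbers $\mathrm i\omega/(\mathrm i\omega+\lambda)$, where $\lambda$ ranges over the eigenvalues of $A$. These lie in the disc $|z|^2+|1-z|^2\le1$. ∎

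***Tools for the examples.*** Fix $s\ne0$. We say that a node $v$ has *response* $h$ if the equations (A.1) below $v$, together with $sX_j=\kappa_jU_j$, have a solution with $U_v=s$ and $X_v=h$. A physical node has response $\kappa_j$. If the members of a group $G_p$ in layer $l$ have responses $h_v$ and
$$y_v=h_v\big(1-(A_py)_v/s_l\big),\qquad v\in G_p, \tag{A.2}$$
then $p$ has response $C_py$. To see this, multiply the solution below $v$ by the bracket in (A.2). Likewise, if the top group admits $y\ne0$ with
$$y_v=-h_v(A_py)_v/s_M, \tag{A.3}$$
then (3) has a non-zero solution $Xe^{st}$. Consensus then fails if $\operatorname{Re}s\ge0$.

One-node groups pass a response on unchanged. A *fresh node*, in any layer, is a node with a single new physical node below it. Its gain is one unless stated otherwise.

A *one-way path* with rates $r_1,\dots,r_{k-1}>0$ is the matrix given by $(Ay)_j=r_j(y_j-y_{j+1})$ for $j<k$ and $(Ay)_k=0$. Its superior always collects $y_1$.

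Such paths can be approximated by admissible groups. Multiplying all physical and edge weights below a node by one constant changes no group matrix below it. Working upward, we can therefore arrange $a_{j+1}=a_j/\delta$ in every path and give the edge $\{j,j+1\}$ the weight $r_ja_j$. The group matrix becomes
$$(Ay)_j=r_j(y_j-y_{j+1})+\delta r_{j-1}(y_j-y_{j-1}),\qquad r_0=r_k=0,$$
which tends to the one-way path as $\delta\to0$. By Hurwitz's theorem, a characteristic root with $\operatorname{Re}s>0$ in the limit gives one in an admissible hierarchy with the same gains.

Finally, a *seed of size $n$* is a one-way path of $n+1$ physical nodes with $\kappa_{n+1}=1$ and rates $r_j=\sqrt n/\kappa_j$. The rates may depend on the gains because we only need one unstable pair of hierarchy and gains. By (A.2), the superior of the seed has response $1+f_0$, where
$$f_0=\frac s{\sqrt n}\sum_{j=1}^n\Big(1+\frac s{\sqrt n}\Big)^{-j}(\kappa_j-1). \tag{A.4}$$

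***Proof of Theorem 1.*** Write $\bar M=\min\{M,N\}$.

*Lower bound.* Take $\|d\|_\infty\le1$ in Lemma 2. The row $C_pS_p$ is a convex combination of rows of $S_p$, so its Euclidean norm is at most one by Lemma 3(i). Hence $|e_p|^2\le\sum_{v\in G_p}|e_v|^2$, and by induction
$$|e_v|^2\le n_v. \tag{A.5}$$

Fix $j$ in (4), and put $E_l=|e_{v_l}|$ and $R_l=(n_{v_{l+1}}-n_{v_l})^{1/2}$. For $v=v_l$ and $p=v_{l+1}$, define $\alpha\in[0,\pi/2]$ by $\cos\alpha=|(C_pS_p)_v|$. Lemma 3(ii) gives $|(S_p)_{vv}|\ge\cos\alpha$. By parts (iii) and (i), both $|1-(S_p)_{vv}|$ and the Euclidean norm of the off-diagonal part of row $v$ are at most $\sin\alpha$. Applying (A.5) to the other members of the group gives
$$|t_l|\le(E_l+R_l)\sin\alpha,\qquad E_{l+1}\le E_l\cos\alpha+R_l\sin\alpha.$$
With $b_l=E_l\sin\alpha-R_l\cos\alpha$, we obtain
$$|t_l|\le|b_l|+\sqrt2R_l,\qquad b_l^2\le E_l^2+R_l^2-E_{l+1}^2.$$
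Now $\sum_lR_l^2=N-1$ and $E_1\le1$, so $\sum_lb_l^2\le N$. One-node groups have $t_l=0$, so at most $\bar M$ terms are non-zero. The Cauchy–Schwarz inequality gives $\|F(\mathrm i\omega)\|_\infty\le(1+\sqrt2)\sqrt{N\bar M}$, and Lemma 1 applies.

*Upper bound.* Tolerances are at most one, so we may assume $\sqrt{N\bar M}>30$, whence $N>30$. Set
$$m=\min\{M,\lceil N/4\rceil\}-2,\qquad n=N-2m-2,\qquad \epsilon=\frac{10}{\sqrt{n(m+2)}}.$$
Then $n\ge N/2>15$ and $m+2\ge\bar M/4$, so $\epsilon<30/\sqrt{N\bar M}<1$.

Place a seed of size $n$ in layer 1. In each higher layer, let $v$ denote the node above the seed. In each of the next $m$ layers, use the one-way path (fresh node, $v$, fresh node) with rates $1/\beta$ and $\beta$, where $\beta=m^{-1/2}$. Carry $v$ up to layer $M$ through one-node groups. The top group is the path ($v$, fresh node) with rate one. This uses exactly $N$ physical nodes.

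Consider a three-node path in which $v$ has response $h=1+f$. By (A.2), its superior has response $1+f'$ if
$$f'(1+\beta s)(1+\beta h/s)=f.$$
In terms of $g=1/f$ and $g'=1/f'$, this is the affine relation
$$g'=(1+\beta s)\big(g+\beta(g+1)/s\big). \tag{A.6}$$
At the top, $y=(1,0)$ solves (A.3) if $h=-s$. We therefore set $g_m=-1/(1+s)$ and define $g_{m-1},\dots,g_0$ by inverting (A.6). If all these numbers are non-zero and the seed produces $f_0=1/g_0$, then $s$ is a characteristic root.

First take $s=\mathrm i$, so that $g_m=(-1+\mathrm i)/2$. For $m\ge1$, (A.6) becomes
$$g'-g^\star=(1+1/m)(g-g^\star),\qquad g^\star=-1+\mathrm i\sqrt m.$$
Every $g_t$ lies on the segment between $g_m$ and $g^\star$, so none is zero. Since $(1+1/m)^m\ge2$, we have $\operatorname{Re}g_0\le-3/4$ and $\operatorname{Im}g_0\ge\sqrt m/2$. Thus
$$|1/g_0|\le2/\sqrt{m+2},$$
and this also holds for $m=0$.

The values of (A.4) with $|\kappa_j-1|\le\epsilon$ form a compact convex set. At $s=\mathrm i$, coefficient $j$ has modulus at least $(en)^{-1/2}$ and argument $\pi/2-j\vartheta$, where $\sin\vartheta=(n+1)^{-1/2}$. For every $\varphi$,
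$$\sum_{j=1}^n|\cos(j\vartheta+\varphi)|\ge\sum_{j=1}^n\cos^2(j\vartheta+\varphi)\ge\frac n2-\frac1{2\sin\vartheta}.$$
The support function of the set is therefore, in every direction, at least
$$\epsilon\,\frac{n-\sqrt{n+1}}{2\sqrt{en}}>\frac{\epsilon\sqrt n}5=\frac2{\sqrt{m+2}}\ge|1/g_0|.$$
By continuity, the support function still exceeds $|1/g_0|$, and all $g_t$ remain non-zero, at some $s$ near $\mathrm i$ with $\operatorname{Re}s>0$. Choose gains that produce $1/g_0$ at this $s$. Approximating the one-way paths completes the proof. ∎

***Proof of Theorem 2.*** *Lower bound.* We may take $a_v=n_v$. Let $\|d\|_\infty\le1$ and consider one term of (4). Write $v=v_l$, $S=S_{v_{l+1}}$, $n=n_v$, $n'=n_{v_{l+1}}$ and $q=1-n/n'$.

The matrix $W=K^{1/2}(I-S)K^{-1/2}$ has spectral norm at most one. It satisfies $W=QWQ$, where $Q$ is the orthogonal projection onto $(K^{1/2}\mathbf 1)^\perp$. Since $Q_{vv}=q$, we have $|W_{vv}|\le q$ and $\sum_j|W_{vj}|^2\le q$. Every other member of the group has weight at most $n'-n$. Together with Lemma 3(i), this gives
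$$|1-S_{vv}|\le q,\qquad \sum_{j\ne v}|S_{vj}|^2\le\min\Big\{1,\frac{q^2}{1-q}\Big\}\le4q^2.$$
By (A.5),
$$|t_l|\le q\big(\sqrt n+2\sqrt{n'-n}\big)\le q\sqrt{5n'}\le2\sqrt5\big(\sqrt{n'}-\sqrt n\big).$$
The sum telescopes to at most $\sqrt{20N}$, and Lemma 1 applies.

*Upper bound.* It suffices to treat large $N$. Let $m$ be the largest integer with $2m^2+m\le N$, and put $n=m^2$, $\omega=1/m$ and $s=\mathrm i\omega$.

Take two copies of the chain of Section 6 on $n$ physical nodes, with no delay and the same gains in both copies. Give the last group of each a superior $v_n$ with the same collecting rule. The top group contains the two copies of $v_n$ and $m$ fresh nodes, each joined to both copies. Any remaining physical nodes enter this group as fresh nodes joined only to one of those $m$ nodes. All physical and edge weights are one.

Let $y$ equal $1$ and $-1$ on the two copies of $v_n$, and zero elsewhere. The top group matrix sends $y$ to $(m/n)y=\omega y$. Hence (A.3) holds if $v_n$ has response $-\mathrm i$. It remains to produce this response with gain errors $O(n^{-1/2})$.

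Suppose that $v_l$ has response $h=1+f$ and physical node $l+1$ has gain $\kappa=1/(1-\eta)$. Solving (A.2) gives the response $h'=1+f'$ of $v_{l+1}$:
$$h'=\frac{\kappa(\zeta+h)}{\zeta+\kappa},\qquad f'=\frac{f+\eta\zeta}{1+(1-\eta)\zeta},\qquad \zeta=s_l+\frac hl. \tag{A.7}$$
Here $s_l=\mathrm i\omega$ and $\omega^2=1/n$. So for $l\ge n/2$, $|f|\le3$ and $|\eta|\le1/2$,
$$f'=e^{-\mathrm i\omega(1-\eta)}(f+\mathrm i\omega\eta)+O(1/n). \tag{A.8}$$
The implied constants here and in the next two displays are absolute.

Let $k=\lfloor\gamma n\rfloor$, with a constant $\gamma\in(0,1/2]$ to be chosen. Give the first $n-k$ physical nodes gain one, so that $f=0$ at $v_{n-k}$. Number the remaining steps $t=1,\dots,k$, and write $f_t$ for the value after step $t$. For a complex parameter $|\xi|\le2$, choose $\eta_t=\frac2{k\omega}\operatorname{Im}\big(\xi e^{\mathrm i\omega(k-t+1)}\big)$. For large $n$ we have $|\eta_t|\le4/(k\omega)\le1/2$. As long as the earlier values satisfy $|f|\le3$, iterating (A.8) gives
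$$f_t=\sum_{j=1}^t\mathrm i\omega\eta_j\,e^{-\mathrm i\omega(t-j+1)}\,e^{\mathrm i\omega(\eta_j+\dots+\eta_t)}+O(\gamma).$$

Summing a geometric series shows that $\omega(\eta_j+\dots+\eta_t)=O(1/(k\omega))$. Also $\sum_j\omega|\eta_j|\le4$. The last exponential can therefore be replaced by one at a total cost $O(1/(k\omega))$. Next expand the imaginary part in $\eta_j$. The terms containing $\bar\xi$ form a geometric series with ratio $e^{2\mathrm i\omega}$, and they also sum to $O(1/(k\omega))$. Hence
$$f_t=\frac tk\,\xi e^{\mathrm i\omega(k-t)}+O\Big(\gamma+\frac1{k\omega}\Big).$$

Fix $\gamma$ small and then take $n$ large, so that the error is at most $1/2$. Then $|f_t|\le3$ for all $t$ by induction. The value $f_k(\xi)$ is continuous in $\xi$, and $|f_k(\xi)-\xi|\le1/2$. The map $\xi\mapsto\xi-f_k(\xi)-1-\mathrm i$ thus sends the disc $|\xi|\le2$ into itself. Brouwer's theorem gives a fixed point, at which $1+f_k=-\mathrm i$. The gain errors are at most $8/(k\omega)=O(N^{-1/2})$. ∎

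***Proof of Theorem 3.*** *Lower bounds.* We first show that every eigenvalue $\lambda$ of a group matrix in layer $l$ satisfies, for $s=\mathrm i\omega$,
$$\Big|\frac{s_l}{s_l+\lambda}\Big|\le\Gamma_S,\qquad \Big|\frac{\lambda}{s_l+\lambda}\Big|\le\Gamma_T. \tag{A.9}$$
This is clear for $\lambda=0$. Otherwise, after rescaling $\omega$, the two ratios are $\omega/\Delta_{\theta'}(\omega)$ and $1/\Delta_{\theta'}(\omega)$, with $\theta'=\lambda T_l\le\theta$. Let $\omega_0=\pi/(2\theta)>1$. For $\omega\le\omega_0$ we have $\Delta_{\theta'}(\omega)\ge\Delta_\theta(\omega)$. For $\omega>\omega_0$ we have $\Delta_{\theta'}(\omega)\ge\omega-1$, while $\Delta_\theta(\omega_0)=\omega_0-1$. Both cases give (A.9). Now take $\|d\|_\infty\le1$ in Lemma 2.

(a) A diagonal entry $\delta$ of $A_p$ satisfies $0\le\delta\le\lambda^{(l)}_{\max}$, so $2\delta T_l\le1$ and
$$|s_l+\delta|^2-\delta^2=\omega^2-2\delta\omega\sin\omega T_l>0.$$
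The proof of Lemma 3(ii) therefore applies to $S_p$. By the spectral theorem and (A.9), the diagonal entries of $S_p$ have modulus at most $\Gamma_S$, and hence so do all its entries. Induction gives $|e_v|\le n_v\Gamma_S^{l-1}$ in layer $l$. Thus $|t_l|\le2N\Gamma_S^M$, and Lemma 1 applies.

(b) We use the following theorem of Micchelli and Willoughby (1979). If a symmetric, entrywise non-negative matrix $B$ has eigenvalues $\beta_1\le\dots\le\beta_k$, then every product $(B-\beta_1I)\cdots(B-\beta_rI)$ is entrywise non-negative. Miclo (2010) applied it to reversible Markov generators in a similar way.

Let $A_p$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_{k-1}>\lambda_k=0$, and take $B=\lambda_1I-K^{1/2}A_pK^{-1/2}$. It follows that the matrices
$$\Pi_r=\prod_{j\le r}(I-A_p/\lambda_j),\qquad 0\le r<k,$$
are non-negative with row sums one. Iterate the identity
$$S_p=\frac{s_l}{s_l+\lambda_r}I+\frac{\lambda_r}{s_l+\lambda_r}(I-A_p/\lambda_r)S_p$$
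for $r=1,\dots,k-1$. Since $\Pi_{k-1}A_p=0$, the result is
$$S_p=\sum_{r=1}^k\frac{s_l}{s_l+\lambda_r}\Big(\prod_{j<r}\frac{\lambda_j}{s_l+\lambda_j}\Big)\Pi_{r-1}.$$
By (A.9), $\|S_p\|_\infty\le N\Gamma_S\Gamma_T^{k-1}$. Every $v\in G_p$ satisfies $n_v+k-1\le n_p$, so induction gives $|e_v|\le(N\Gamma_S)^{l-1}\Gamma_T^{n_v-1}$ in layer $l$. Thus $|t_l|\le2(N\Gamma_S)^M\Gamma_T^N$, and Lemma 1 applies.

*Upper bounds.* By enlarging $C_\theta$, we may assume that $M$ is large in (a) and $N$ is large in (b). Take $\tau_1=\theta/2$ and all other delays zero. Then $s_l=z:=se^{s\theta}$ for $l\ge2$.

Above layer 1 we use one-way paths with all rates one. The largest eigenvalues of their approximating group matrices tend to one. Dividing each such group's edge weights by that eigenvalue makes the delay level exactly $\theta$ and leaves the limit unchanged.

Let $\omega_\star>0$ attain $\Gamma_S$ in (a) and $\Gamma_T$ in (b). It exists because the peak exceeds one, while the limits at zero and infinity do not. Put a seed of size two in layer 1. At $s=\mathrm i\omega_\star$, the two coefficients in (A.4) are linearly independent over $\mathbb R$. So for all $s$ in a fixed neighborhood of $\mathrm i\omega_\star$, every small $f_0$ is produced by gain errors at most $C'_\theta|f_0|$. Again let $v$ denote the node above the seed.

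(a) In each layer $2,\dots,M$, use the path ($v$, fresh node). Put the remaining $N-M-2$ fresh nodes at the front of the top path. For these nodes (A.3) reads $y_j=y_{j+1}/(1+z)$, which imposes no condition.

With $g=1/(h-1)$, equation (A.2) gives $g'+1=(1+1/z)(g+1)$ in layers $2,\dots,M-1$. The top condition $h=-z$ is $g+1=z/(1+z)$. These relations are solved by
$$g_t=\Big(\frac z{1+z}\Big)^{M-1-t}-1,\qquad t=0,\dots,M-2.$$
Choose $s$ with $\operatorname{Re}s>0$ so close to $\mathrm i\omega_\star$ that $|z/(1+z)|^{M-1}\ge\Gamma_S^{M-1}/2>2$. Then no $g_t$ is zero, and the required value $f_0=1/g_0$ has modulus at most $4\Gamma_S^{1-M}$.

(b) In layer 2, use a path of $N-4$ fresh nodes followed by $v$. By (A.2), its superior has response $1+f_0(1+z)^{-(N-4)}$. Carry this node to layer $M$, and end with the path ($v$, fresh node). The top condition $h=-z$ becomes
$$f_0=-(1+z)^{N-3}.$$
For $s$ close enough to $\mathrm i\omega_\star$ with $\operatorname{Re}s>0$, this has modulus at most $2\Gamma_T^{3-N}$.

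In both cases, approximating the one-way paths gives the stated bound. ∎

***Proof of Proposition 1.*** Give each layer the inner product weighted by the $a_v$. Collecting is then the adjoint of broadcasting, so each $L^{(l)}$ is self-adjoint. Its range lies in $V_l\cap V_{l+1}^\perp$, and these spaces are mutually orthogonal. Hence $F(\mathrm i\omega)$ is normal, with eigenvalues $0$ and $\lambda/(s_l+\lambda)$. By (A.9), which also holds for $\theta=0$, its norm is at most $\Gamma_T$. Lemma 1 applies. ∎

***Proof of Proposition 2.*** Take $s=\mathrm i$, $z=\mathrm ie^{2\pi\mathrm i/7}$ and $\mu=1+z$. Then $\mu$ is not real, and $|\mu|=\sqrt{2-2\sin(2\pi/7)}<0.661$. Write the response of $v_l$ as $1+1/g_l$. For $2\le l\le N-2$, equation (A.7) with $\eta=0$ becomes
$$g_{l+1}=(\mu+1/l)\,g_l+1/l. \tag{A.10}$$
In the top group, $y=(\mu,1)$ solves (A.3) exactly when (A.10) holds for $l=N-1$ with $g_N=0$. Starting from $g_N=0$, define $g_{N-1},\dots,g_2$ backward by (A.10). We show that they are non-zero and that $g_2$ is exponentially large.

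For each fixed $j\ge1$, we have $Ng_{N-j}\to(\mu^{-j}-1)/z\ne0$ as $N\to\infty$. Fix $j$ with $|\mu^{-j}-1|>2000$. For large $N$, the numbers $g_{N-1},\dots,g_{N-j}$ are non-zero, and $l|g_{l+1}|\ge1000$ at $l=N-j-1$. Whenever this inequality holds and $l\ge250$,
$$|g_l|\ge\frac{0.999}{0.665}|g_{l+1}|\ge1.502\,|g_{l+1}|,$$
so it also holds at $l-1$. It follows that $|g_{250}|\ge(3/2)^N$ for large $N$. The remaining 248 steps lose only a bounded factor, since $|\mu+1/l|\le2$. Hence all of $g_2,\dots,g_{N-1}$ are non-zero, and $1/g_2=O((2/3)^N)$.

By (A.7) with $l=1$, the response of $v_2$ is
$$\frac{\kappa_2(\mathrm i+2\kappa_1)}{\mathrm i+\kappa_1+\kappa_2}.$$
At $\kappa_1=\kappa_2=1$ it equals one, and its partial derivatives $1/(2+\mathrm i)$ and $(1+\mathrm i)/(2+\mathrm i)$ are linearly independent over $\mathbb R$. The inverse function theorem gives real gains within $O((2/3)^N)$ of one for which this response is $1+1/g_2$. Then $s=\mathrm i$ is a characteristic root. ∎
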